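\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{How Many Counts Can Be Released with Relative Error?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A motivating task for accuracy-first privacy is to release as many counts of a
histogram as possible, each with relative error $\alpha$, within a fixed privacy
budget. Rogers, Samorodnitsky, Wu and Ramdas \cite{RSWR} do this by alternating
the Exponential Mechanism with Brownian noise reduction. We ask how many counts
\emph{any} mechanism can release, and give an asymptotically exact answer under
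zero-concentrated differential privacy. Suppose that a clairvoyant analyst, who
knows all $d$ counts and pays only for Gaussian noise, could release $k$ of
them. Then the best possible guarantee is $(1+o(1))k\cos^2\theta$ counts, where
$\tan\theta-\theta=\alpha\log(d/k)$. We also find the optimal number for every
smooth shape of histogram. A single mechanism, which knows neither $k$ nor the
shape, attains both bounds. The counts it releases are in general not the
largest ones.
\end{abstract}

\section{Introduction}

Practitioners who publish private statistics often know the accuracy they need
before they know the noise they can afford. Accuracy-first mechanisms
\cite{Ligett,Brownian} are designed for this situation, and Rogers,
Samorodnitsky, Wu and Ramdas \cite{RSWR} showed how to combine them with ordinary
private mechanisms under one budget. Their running example is a histogram in
which a user may affect every count. The goal is to publish as many counts as
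possible, each with small relative error. They repeatedly select a large count
with the Exponential Mechanism, at a fixed privacy parameter, and then reduce
the noise on that count until it is accurate enough.

Their experiments show that this releases more counts than a doubling baseline,
but not how far either method is from the best possible. How many counts can a
private mechanism release? And should it aim for the largest counts at all?

A natural yardstick is a clairvoyant analyst, who knows the histogram and is
charged only for adding noise of standard deviation $\alpha x_i$ to each
released count $x_i$. Large counts are cheap for this analyst. A private
mechanism must also pay to find them, and it may prefer smaller counts that are
easier to find. We determine the outcome of this tradeoff.

Our results are as follows.
\begin{itemize}
\item We show that the fraction of the clairvoyant's $k$ counts that can be
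guaranteed, out of $d$ counts in all, is asymptotically
\begin{equation}\label{eq:R}
R(a):=\cos^2\theta,\qquad\text{where } \tan\theta-\theta=a,\quad
\theta\in[0,\pi/2),
\end{equation}
at $a=\alpha\log(d/k)$ (Theorem~\ref{thm:main}).
\item We find the optimal number of counts for every smooth shape of histogram
(Theorem~\ref{thm:profile}). If the logarithm of the number of counts near $w$
has slope $-\lambda(w)$, then releasing one of them costs
\begin{equation}\label{eq:price}
\frac12\left(\lambda(w)^2+\frac1{\alpha^2w^2}\right),
\end{equation}
and it is optimal to work where this cost is least.
\item We give one mechanism that attains both bounds. The lower bounds hold for
all approximate zCDP mechanisms on histograms with small enough $\delta$, and so
cover the adaptive interactions allowed by the privacy filter of \cite{RSWR}.
\end{itemize}

Adding the usual costs of selection and of noise would suggest the fraction
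$1/(1+a^2)$. This has the right order, but it greatly understates the loss for
small $a$, where $R(a)=1-(3a)^{2/3}+O(a^{4/3})$. For example,
$R(0.01)\approx0.91$, $R(0.1)\approx0.65$ and $R(1)\approx0.18$.

The main technical step is to show that every mechanism pays both terms of
\eqref{eq:price} in full, even though it chooses which counts to release.
Formula \eqref{eq:R} then has a simple explanation. The hardest histogram makes
\eqref{eq:price} equal to a constant $c^2/2$ for all $w\ge1/(\alpha c)$, so that
no choice is better than another. If its $k$-th largest count is $M$, then
\[
\log\frac dk\approx\int_{1/(\alpha c)}^{M}\sqrt{c^2-\frac1{\alpha^2w^2}}\,dw
=\frac{\tan\theta-\theta}{\alpha},\qquad \sec\theta=\alpha cM .
\]
The clairvoyant pays only $\cos^2\theta\cdot c^2/2$ for a count of size $M$.

To our knowledge, no optimality result was known for this task. The closest work
after \cite{RSWR} is Rogers' Private Count Release \cite{PCR}, which raises the
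selection parameter whenever selection fails and sets the noise level from it.
Our mechanism shares this idea, but it also searches over the division of cost
between selection and noise. The iReduct algorithm \cite{iReduct} treats a fixed
batch of counts, and \cite{Ghazi,Raisa} develop ex-post accounting further.
Fitzsimons \cite{Fitz} considers privacy guarantees that depend on the size $n$
of a group and shows that relative error costs $\Theta(n^{-2})$; there is no
selection in that problem. For selection alone, Steinke and Ullman \cite{SU}
proved that error of order $\sqrt k\log(d/k)$ is necessary. Their bound applies
even to mechanisms that see individual records, but it does not determine
constants. We follow them in using a prior under which large counts are
exponentially rare.

\section{Preliminaries}

A histogram is a vector $x\in\Z_{\ge0}^d$, and $x_{(1)}\ge\dots\ge x_{(d)}$ are
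its sorted counts. Histograms $x,x'$ are neighbors if $\|x-x'\|_\infty\le1$. All
mechanisms take the histogram as their input. Logarithms are natural. For
distributions $P,Q$, the privacy loss is $\cL=\log(dP/dQ)$, and the R\'enyi
divergence is $D_{1+t}(P\|Q)=t^{-1}\log\E_Pe^{t\cL}$ for $t>0$. Its limit at
$t=0$ is the KL divergence.

\begin{definition}[Approximate zCDP \cite{BS,WRRW}]
A mechanism $A$ is $\delta$-approximate $\rho$-zCDP if, for all neighbors
$x,x'$, we can write $A(x)\sim(1-\delta)P'+\delta P''$ and
$A(x')\sim(1-\delta)Q'+\delta Q''$, where $D_{1+t}(P'\|Q')$ and
$D_{1+t}(Q'\|P')$ are at most $(1+t)\rho$ for all $t\ge0$. When $\delta=0$ we
say that $A$ is $\rho$-zCDP.
\end{definition}

We will use the following standard results.

\begin{lemma}[\cite{DMNS,BS}]
For a real statistic of sensitivity $\Delta$, adding $N(0,\sigma^2)$ noise is
$\Delta^2/(2\sigma^2)$-zCDP. Adding Laplace noise of scale $\Delta/\epsilon$
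gives $|\cL|\le\epsilon$ and is $\epsilon^2/2$-zCDP.
\end{lemma}

\begin{lemma}[Privacy filter \cite{FZ,WRRW}]\label{lem:filter}
Suppose that the $n$-th mechanism of an adaptive sequence is $\rho_n$-zCDP given
the earlier outcomes, where $\rho_n$ is a function of those outcomes. If
$\sum_n\rho_n\le\rho$ always holds, then the whole sequence is $\rho$-zCDP.
\end{lemma}

The Exponential Mechanism \cite{MT} with parameter $\lambda$ selects $i$ with
probability proportional to $e^{\lambda x_i}$. It is $\lambda^2/2$-zCDP for our
neighbors \cite{CR}. The value $\lambda^2/8$ used in \cite{RSWR} applies when
all counts move in the same direction.

Throughout, $\eta>0$ is a slack parameter smaller than a suitable absolute
constant. Constants in $O(\cdot)$ are absolute unless we say otherwise, and
those in $O_\eta(\cdot)$ depend on $\eta$. We always assume that $d$ is large
enough in terms of $\eta$.

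\section{Count Release with Relative Error}

The stopping rule in \cite{RSWR} compares the standard deviation of the noise to
the size of the count. We accordingly measure accuracy by the relative standard
error of a count, given that it is released.

\begin{definition}[Accurate Count Release]\label{def:acc}
A count release outputs a set $S\subseteq[d]$ and a value $y_i\in\R$ for each
$i\in S$. Let $\ell(y,z)=\min\{1,(y/z-1)^2\}$ for $z>0$, and $\ell(y,z)=1$ for
$z\le0$. The release is $\alpha$-accurate if, for every histogram $x$ and every
$i$,
\[
\E\big[\ind\{i\in S\}\,\ell(y_i,x_i)\big]\le\alpha^2\big(\Pr[i\in S]+d^{-2}\big).
\]
\end{definition}

Some additive term is unavoidable: a zCDP mechanism that ever releases count $i$
does so with positive probability when $x_i=0$.

\begin{definition}[Clairvoyant Yield]
For a budget $\rho$, we let $K(x)$ be the largest $k$ with
$\sum_{i\le k}1/(2\alpha^2x_{(i)}^2)\le\rho$.
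\end{definition}

We can now state our main result. Write $R_k=R(\alpha\log(d/k))$, and call an
integer $k$ \emph{admissible} if $k\le d^{1-\eta}$ and $kR_k\ge\log^2d$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\rho>0$.
\begin{enumerate}
\item[(i)] There is an $\alpha$-accurate $\rho$-zCDP count release, depending
only on $\alpha,\rho,d,\eta$, with the following property. For every admissible
$k$ and every $x$ with $K(x)\ge k$, with probability at least $1-1/d$,
\[
|S|\ge(1-O(\eta))\,kR_k .
\]
\item[(ii)] Suppose $\alpha\le\eta^3$, $\rho\le\log d$ and
$\delta\le\eta\rho/d$. For every admissible $k$ and every $\alpha$-accurate,
$\delta$-approximate $\rho$-zCDP count release, there is an $x$ with
$K(x)\ge k$ on which
\[
\E|S|\le(1+O(\eta))\,kR_k .
\]
\end{enumerate}
\end{theorem}

We prove (i) in Section~\ref{sec:upper} and (ii) in Section~\ref{sec:lower}.

\section{An Optimal Count Release Mechanism}\label{sec:upper}

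The mechanism is a sequence of trials, each of which tries to release one count.
A trial at \emph{level} $c$ costs about $c^2/2$, and its \emph{stage} $j$
determines how much of that goes to selection. Set
\[
J=\lceil4/\eta^2\rceil,\qquad B=800/\eta^5,\qquad
T=\lceil6\eta^{-2}\log d\rceil,\qquad
\Gamma=\eta^{-3/2}\sqrt{2\log(d^4/\alpha^2)} .
\]
For a level $c>0$ and $0\le j<J$, put
\[
h=\frac cJ,\qquad \lambda_j=jh,\qquad
w_j=\max\Bigg\{\frac1{\alpha\sqrt{c^2-\lambda_j^2}},\ \frac\Gamma c\Bigg\}.
\]
Stage $j$ uses selection parameter $\lambda_j$ and looks for a count of size at
least $w_j$.

\subsection{A Bent Exponential Mechanism}

We first modify the Exponential Mechanism so that a large number of small counts
cannot distract it. We make the score much steeper below the target size, and we
use a cheap test to avoid paying for the steep part. The test follows the idea
of propose-test-release \cite{DL}, and the large margin mechanism \cite{CHS} has
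a similar purpose.

\begin{definition}[Bent Exponential Mechanism]
Fix a level $c$, a stage $j\ge1$ and a nonempty set $U\subseteq[d]$. Let
\[
g(z)=\lambda_jz-\frac c\eta\,(w_j-1-z)_+,\qquad
b(x,U)=\log\frac{\sum_{i\in U}e^{g(x_i)+h(w_j-x_i)}}{\sum_{i\in U}e^{g(x_i)}} .
\]
Add Laplace noise of scale $4/\eta^2$ to $b(x,U)$. If the result exceeds $-2B$,
output $\bot$. Otherwise output $i\in U$ with probability proportional to
$e^{g(x_i)}$.
\end{definition}

By Markov's inequality, an index drawn with these weights has $x_i<w_j$ with
probability at most $e^{b(x,U)}$. The next lemma, in the spirit of the
data-dependent bounds of \cite{PATE}, lets us ignore such rare outcomes.

\begin{lemma}\label{lem:rare}
Let $\nu>0$. Suppose that the privacy loss between $P$ and $Q$ always satisfies
$|\cL|\le D$, and that under $P$ it lies in a fixed interval of length
$2\lambda$ except with probability $\beta\le e^{-8D^2/\nu}$. Then
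$D_{1+t}(P\|Q)\le(1+t)(\lambda^2+\nu)/2$ for all $t>0$.
\end{lemma}

\begin{proof}
The divergence is at most $D$, so we may assume $1+t<2D/\nu$. Let
$f(s)=\log\E_Pe^{s\cL}$, so that $f(-1)=f(0)=0$. For $s\in[-1,t]$, the number
$f''(s)$ is the variance of $\cL$ under a law whose density with respect to $P$
is at most $e^{2D|s|}\le e^{4D^2/\nu}$. We may take the interval to be centered
in $[-D,D]$. The second moment about its center gives
\[
f''(s)\le\lambda^2+4D^2\beta e^{4D^2/\nu}\le\lambda^2+\nu .
\]
Hence $f(s)-(\lambda^2+\nu)s(s+1)/2$ is concave on $[-1,t]$. It vanishes at $-1$
and $0$, so it is nonpositive at $t$.
\end{proof}

\begin{lemma}\label{lem:bent}
The Bent Exponential Mechanism is $(\lambda_j^2+2\eta c^2)/2$-zCDP.
\end{lemma}

\begin{proof}
Both $g(z)$ and $g(z)-hz$ are $2c/\eta$-Lipschitz. So $b$ has sensitivity at most
$4c/\eta$, the test has $|\cL|\le\eta c$, and the weighted draw has
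$|\cL|\le4c/\eta$. Fix neighbors $x,x'$, and use Lemma~\ref{lem:rare} with
$D=5c/\eta$, $\nu=\eta c^2$ and $\beta=e^{-200/\eta^3}$.

Suppose $b(x,U)>-B$. On input $x$, the output is $\bot$ except with probability
at most $e^{-\eta^2B/4}=\beta$. The lemma then applies to the whole mechanism,
with an interval of length zero.

Suppose instead $b(x,U)\le-B$. The weighted draw has $x_i\ge w_j$ except with
probability at most $e^{-B}\le\beta$. For such $i$ we have
$|g(x_i)-g(x_i')|\le\lambda_j$, so the lemma applies to the draw with an
interval of length $2\lambda_j$. The output is a function of the draw and the
independent test, and the test adds at most $\eta^2c^2/2$.
\end{proof}

\subsection{The Schedule of Trials}

\begin{definition}[Trial]
Let $U$ be the set of indices not yet released. A trial at level $c$ and stage
$j$ has three steps, with independent noise.
\begin{enumerate}
\item Run the Bent Exponential Mechanism on $U$. Fail if it returns $\bot$, and
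otherwise call its output $i$.
\item Fail if $x_i+N(0,1/(\eta c^2))<(1-\eta)w_j$.
\item Release $y_i=x_i+N\big(0,(1-2\eta)^2\alpha^2w_j^2\big)$.
\end{enumerate}
The trial is charged $(1+8\eta)c^2/2$, whether or not it fails.
\end{definition}

\begin{definition}[Sweep Mechanism]
Go through the levels $c_0,(1+\eta)c_0,(1+\eta)^2c_0,\dots$, where
$c_0^2=2\rho/d^2$. At each level, go through the stages $j=1,\dots,J-1$ in
increasing order. Within a stage, run batches of $T$ trials, and end the stage
after the first batch with more than $\eta T$ failures. Halt when $U$ is empty,
or when the next trial would bring the total charge above $\rho$.
\end{definition}

Each trial is charged at least $\rho/d^2$, so there are at most $d^2$ trials.

\begin{lemma}\label{lem:valid}
The Sweep Mechanism is $\rho$-zCDP and $\alpha$-accurate.
\end{lemma}

\begin{proof}
We have $1/(\alpha w_j)^2\le c^2-\lambda_j^2$. By Lemma~\ref{lem:bent}, the zCDP
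parameter of a trial is therefore at most
\[
\frac12\left(\lambda_j^2+3\eta c^2+\frac{c^2-\lambda_j^2}{(1-2\eta)^2}\right)
\le(1+8\eta)\frac{c^2}2 ,
\]
and Lemma~\ref{lem:filter} gives privacy.

Since $cw_j\ge\Gamma$, the noise in step 2 exceeds $\eta w_j$ with probability
at most $\alpha^2d^{-4}$. So the probability that any trial releases a count
smaller than $(1-2\eta)w_j$ is at most $\alpha^2d^{-2}$. For every other
release, the fresh noise in step 3 makes the conditional expectation of
$\ell(y_i,x_i)$ at most $\alpha^2$. As $\ell\le1$, accuracy follows.
\end{proof}

We next show that stages do not end by accident, and that failures use little of
the budget.

\begin{lemma}\label{lem:progress}
With probability at least $1-1/d$, every stage that ends contains a trial at
which $b(x,U)>-3B$.
\end{lemma}

\begin{proof}
If $b(x,U)\le-3B$, a trial can fail only if the Laplace noise exceeds $B$, the
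selected count is below $w_j$, or the noise in step 2 is below $-\eta w_j$. The
total probability is at most $2e^{-200/\eta^3}+d^{-4}\le\eta/2$. By the
Azuma--Hoeffding inequality, the probability that a given batch consists of such
trials and has more than $\eta T$ failures is at most
$e^{-\eta^2T/2}\le d^{-3}$. There are at most $d^2$ batches.
\end{proof}

\begin{lemma}\label{lem:account}
Suppose that the mechanism releases $n<d$ counts, at levels $c_1,\dots,c_n$, and
halts at level $c_{n+1}$. Then
\[
2\rho\le(1+O(\eta))\sum_{i=1}^nc_i^2+O_\eta(\log d)\,c_{n+1}^2 .
\]
\end{lemma}

\begin{proof}
The charges add up to more than $\rho$ once we include the trial that was
refused. In a complete batch with at most $\eta T$ failures, the number of
trials is at most $1/(1-\eta)$ times the number of releases. Each stage has at
most $T$ other trials. The levels grow geometrically, so the sum of $c^2$ over
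these other trials is $O(JT/\eta)\,c_{n+1}^2$.
\end{proof}

\subsection{The Number of Released Counts}

For $r\ge1$ let $F(r)=\sqrt{r^2-1}-\arccos(1/r)$. Then
$F(\sec\theta)=\tan\theta-\theta$ and $F'(r)=\sqrt{1-r^{-2}}$. The following
lemma shows that, while large counts remain, all the stages of a level can end
only if the histogram has very many counts.

\begin{lemma}\label{lem:area}
Assume the event of Lemma~\ref{lem:progress}. Suppose that all stages of level
$c$ have ended, and that $U$ still contains $m\ge1$ indices with $x_i\ge M$,
where $\alpha cM\ge1$. Then
\[
\log\frac dm\ge\frac{F(\alpha cM)}\alpha-\frac{cM}J-\Gamma-3BJ .
\]
\end{lemma}

\begin{proof}
Let $U_j$ be the set $U$ at a trial of stage $j$ with $b>-3B$, and put
$Z_j(\lambda)=\sum_{i\in U_j}e^{\lambda(x_i-M)}$. The bend multiplies the weight
$e^{\lambda_jx_i}$ by a nondecreasing function of $x_i$. By Chebyshev's
association inequality, this cannot increase the weighted mean of the decreasing
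function $e^{h(w_j-x_i)}$. Hence
\[
-3B<b(x,U_j)\le h(w_j-M)+\log\frac{Z_j(\lambda_{j-1})}{Z_j(\lambda_j)} .
\]
The sets $U_j$ decrease, so $Z_{j+1}(\lambda_j)\le Z_j(\lambda_j)$. Also
$Z_1(0)\le d$ and $Z_j(\lambda_j)\ge m$. Summing over $1\le j\le j^*$, for any
$j^*<J$, gives
\[
\log\frac dm\ge\sum_{j=1}^{j^*}h(M-w_j)-3BJ .
\]
Write $\alpha cM=\sec\phi$, $\lambda^*=c\sin\phi$ and
$v(\lambda)=1/(\alpha\sqrt{c^2-\lambda^2})$, and take
$j^*=\lfloor\lambda^*/h\rfloor$. The function $M-v$ is nonnegative and
decreasing on $[0,\lambda^*]$, and $w_j\le v(\lambda_j)+\Gamma/c$. So the sum is
at least
\[
\int_0^{\lambda^*}(M-v(\lambda))\,d\lambda-hM-\Gamma
=\frac{\tan\phi-\phi}\alpha-\frac{cM}J-\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use the Sweep Mechanism, which is private and accurate by
Lemma~\ref{lem:valid}, and assume the event of Lemma~\ref{lem:progress}. Put
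$L=\log(d/k)\ge\eta\log d$, $m=\lceil\eta k\rceil$ and $r_0=R_k^{-1/2}$, so that
$F(r_0)=\alpha L$.

We claim that a level with $r:=\alpha cM\ge(1+\eta)r_0$ cannot be completed while
$m$ counts of size at least $M$ remain. The interval $[r/(1+\eta/2),r]$ lies
above $r_0$ and has length at least $\eta r/3$, and $F'\ge\sqrt{\eta/2}$ on it.
Thus $F(r)\ge\alpha L+\eta^2r$, and Lemma~\ref{lem:area} would give
\[
\tfrac34\eta^2cM\le\log(1/\eta)+\Gamma+3BJ .
\]
Since $r\ge\max\{1,F(r)\}$, we have $cM\ge\max\{1/\alpha,L\}$. The right side is
therefore $O_\eta(\sqrt{cM})$, which is a contradiction for large $d$.

Let $n=|S|$. We may assume $n\le(1-3\eta)k$, and then $n+1+m\le(1-\eta)k$. Put
$q_i=1/(\alpha x_{(i)})^2$. Before the $i$-th release, at least $m$ counts of
size at least $x_{(i+m)}$ remain. Each level other than $c_0$ is $1+\eta$ times a
completed level, so the claim gives
\[
c_i^2\le c_0^2+(1+\eta)^4q_{i+m}/R_k,\qquad 1\le i\le n+1 .
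\]
The $q_i$ are nondecreasing and $\sum_{i\le k}q_i\le2\rho$. It follows that
$\sum_{i\le n}q_{i+m}\le2\rho n/(k-m)$ and $q_{n+1+m}\le2\rho/(\eta k)$.
Substituting into Lemma~\ref{lem:account} and using $kR_k\ge\log^2d$, we get
\[
1\le(1+O(\eta))\frac n{kR_k}+O_\eta\!\left(\frac1{\log d}\right),
\]
which is the required bound for large $d$.
\end{proof}

\section{Lower Bound for General Mechanisms}\label{sec:lower}

We now show that no mechanism avoids the cost \eqref{eq:price}. Let
$\lambda:\R\to[-c,c]$ be continuous, and suppose that
$\pi(z)\propto\exp(-\int_0^z\lambda)$ defines a probability distribution on
$\Z$. Draw $X_i\sim\pi$ and uniform signs $\xi_i\in\{\pm1\}$, all independently,
and put $Z=X+\xi$. The coordinatewise positive parts $X_+$ and $Z_+$ are
neighboring histograms. We run the mechanism on $Z_+$.

\subsection{The Cost of a Released Count}

Our first lemma limits what the output can reveal about the signs. It is the
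change of measure argument used for conditional mutual information in \cite{SZ}.

\begin{lemma}\label{lem:signs}
Let $A$ be $\delta$-approximate $\rho$-zCDP, and let $Y=A(Z_+)$. For all bounded
functions $G_i=G_i(X,Y)$,
\[
\E\sum_{i=1}^d\big(2\xi_iG_i-G_i^2\big)\le2\rho+2\delta d .
\]
\end{lemma}

\begin{proof}
Let $W=\sum_i(\xi_iG_i-G_i^2/2)$, so that $W\le d/2$. Fix $X$ and $\xi$, and let
$P$ and $Q$ be the laws of $A(Z_+)$ and $A(X_+)$, with main components $P'$ and
$Q'$. The Donsker--Varadhan inequality gives
$\E_{P'}W\le\rho+\log\E_{Q'}e^W$. Since $(1-\delta)Q'\le Q$ and
$-(1-\delta)\log(1-\delta)\le\delta$,
\[
\E_PW\le\rho+\delta+\delta d/2+(1-\delta)\log\E_Qe^W .
\]
Now average over $X$ and $\xi$. When the output is drawn from $Q$, the signs are
independent of $X$ and the output, so $e^W$ has mean
$\E\prod_ie^{-G_i^2/2}\cosh G_i\le1$. By Jensen's inequality the last term has
nonpositive average.
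\end{proof}

We apply this with a test function that has one term for the slope of the prior
and one for the estimation error. The calculation is a discrete relative of the
van Trees inequality \cite{GL} and of the score attack \cite{CWZ}. Put
$s(y)=1/\max\{1,\alpha cy\}$, so that $cs(y)=\min\{c,1/(\alpha y)\}$ for $y>0$.

\begin{lemma}\label{lem:cost}
Let $\alpha\le\eta^3$ and $c\le\eta^2$. Suppose that
$|\lambda(y)-\lambda(z)|\le2\eta c$ whenever $z\ge1$ and
$|y-z|\le\max\{1,\eta^2z\}$. Then every $\alpha$-accurate, $\delta$-approximate
$\rho$-zCDP count release, run on $Z_+$, satisfies
\[
\E\sum_{i\in S}\Big(\lambda(Z_i)^2+c^2s(Z_i)^2-O(\eta)c^2\Big)
\le2\rho+2\delta d+O(c^2/d).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\eta^{-1/2}$, and let $\psi$ clip its argument to
$[-\kappa,\kappa]$. In Lemma~\ref{lem:signs} take $G_i=0$ for $i\notin S$, and
otherwise
\[
G_i=\lambda(y_i)+cs(y_i)\,\psi\big(cs(y_i)(y_i-X_i)\big).
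\]
Condition on $Z$ and the output. Fix $i\in S$, and write $z=Z_i$ and $y=y_i$. The
output depends on $(X,\xi)$ only through $Z$, so the conditional mean of $\xi_i$
is
\[
\frac{\pi(z-1)-\pi(z+1)}{\pi(z-1)+\pi(z+1)}
=\tanh\Big(\frac12\int_{z-1}^{z+1}\lambda\Big)=:c\mu,\qquad|\mu|\le1 .
\]
Put $u=cs(y)(y-z)$ and $H=\lambda(y)/c+s(y)\psi(u)$. Since $X_i=z-\xi_i$, we have
$G_i=cH+\xi_ic^2s(y)^2\chi$ for some $\chi\in[0,1]$, and $\chi=1$ if
$|u|\le\kappa-1$. Let $\Phi$ be the conditional mean of
$(2\xi_iG_i-G_i^2)/c^2$. Using $|H|\le\kappa+1$, $c\kappa\le\eta$ and
$2\mu H-H^2=\mu^2-(H-\mu)^2$, we obtain
\begin{equation}\label{eq:Phi}
\Phi\ge\mu^2-(H-\mu)^2+2s(y)^2\ind\{|u|\le\kappa-1\}-O(\eta).
\end{equation}
Let $t=\sqrt{\ell(y,z)}/\alpha$. We claim that
\begin{equation}\label{eq:pointwise}
\Phi\ge\lambda(z)^2/c^2+s(z)^2(2-t^2)-O(\eta)(1+t^2).
\end{equation}

First suppose that $z\ge1$ and $|y/z-1|\le\eta^2$. Then $\mu$ and $\lambda(y)/c$
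are both within $O(\eta)$ of $\lambda(z)/c$, and $s(y)=s(z)+O(\eta^2)$. Moreover
$|u|\le|y-z|/(\alpha y)\le t/(1-\eta^2)$. Therefore
\[
|H-\mu|\le s(z)t+O(\eta)(1+t),\qquad
\ind\{|u|\le\kappa-1\}\ge1-\frac{u^2}{(\kappa-1)^2}\ge1-O(\eta)t^2 .
\]
Substituting these into \eqref{eq:Phi} gives \eqref{eq:pointwise}.

In every other case $t\ge\eta^2/\alpha\ge1/\eta$. By \eqref{eq:Phi},
$\Phi\ge-(\kappa+2)^2-O(\eta)=-O(1/\eta)$. The first two terms on the right of
\eqref{eq:pointwise} add up to at most $3$, while $\eta t^2\ge1/\eta$. So
\eqref{eq:pointwise} holds again, with a large enough absolute constant.

The coefficient of $t^2$ in \eqref{eq:pointwise} is negative and does not depend
on the output. Definition~\ref{def:acc} gives
$\E[\ind\{i\in S\}t^2\mid Z]\le\Pr[i\in S\mid Z]+d^{-2}$. Hence
\[
\E[\ind\{i\in S\}\Phi\mid Z]\ge
\Pr[i\in S\mid Z]\Big(\lambda(z)^2/c^2+s(z)^2-O(\eta)\Big)-O(d^{-2}).
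\]
Summing over $i$ and applying Lemma~\ref{lem:signs} completes the proof.
\end{proof}

\subsection{The Hardest Histogram}

We now choose $\lambda$ so that all positive counts have the same cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $L=\log(d/k)$. Define $\phi\in(0,\pi/2)$, $c$ and $\lambda$ by
\[
\tan\phi-\phi=(1-\eta)\alpha L,\qquad
c^2=\frac{2\rho(1-\eta)^2}{k\cos^2\phi},\qquad
\lambda(y)=\operatorname{sign}(y)\,c\sqrt{1-s(|y|)^2}.
\]
The function $R$ is decreasing, while
$a\sqrt{R(a)}=\sin\theta-\theta\cos\theta$ is increasing. So
$R_k\le\cos^2\phi\le R_k/(1-\eta)^2$. In particular $c^2\le2/\log d$, so
$c\le\eta^2$ for large $d$.

The function $s^2$ is $2\alpha c$-Lipschitz, and it changes by at most $2\eta^2$
when its argument changes by a factor in $[1-\eta^2,1+\eta^2]$. Since
$|\lambda(y)-\lambda(z)|\le c\,|s(y)^2-s(z)^2|^{1/2}$ for $y,z\ge0$,
Lemma~\ref{lem:cost} applies. We have $\lambda^2+c^2s^2\ge c^2$ everywhere, so on
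the random histogram $Z_+$,
\begin{equation}\label{eq:avg}
\E|S|\le(1+O(\eta))\frac{2\rho}{c^2}+O(1/d)\le(1+O(\eta))\,kR_k .
\end{equation}

It remains to check that the clairvoyant does well. Let $w=1/(\alpha c)$ and
$M=w\sec\phi$. The substitution $y=w\sec\vartheta$ gives
\[
\int_0^M\lambda=\frac1\alpha\int_0^\phi\tan^2\vartheta\,d\vartheta=(1-\eta)L .
\]
Since $\lambda\ge c/2$ beyond $2w$, the normalizing constant of $\pi$ is $O(w)$.
The interval $[(1-\eta)M+1,M]$ contains at least $\eta w/2$ integers, each of
unnormalized weight at least $e^{-(1-\eta)L}$. So the number of $i$ with
$Z_i\ge(1-\eta)M$ is binomial with mean at least
$\Omega(\eta)ke^{\eta L}\ge2k$. By Chebyshev's inequality, it is at least $k$
with probability at least $1-2/k$.

The clairvoyant pays at most $k/(2\alpha^2(1-\eta)^2M^2)=\rho$ for $k$ such
counts. Thus $\Pr[K(Z_+)\ge k]\ge1-2/k$. Conditioning on this event increases
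the bound \eqref{eq:avg} by a factor of at most $1/(1-2/k)\le1+\eta$, and the
required histogram exists.
\end{proof}

\section{Application: Histograms with a Smooth Profile}

Theorem~\ref{thm:main} describes the worst case. We now show that the same
mechanism is optimal for each smooth shape of histogram separately.

A \emph{profile} is a $C^2$ function $V:\R\to\R$ with minimum $0$ that tends to
infinity at both ends and has $V''=0$ outside a bounded interval. Fix a profile,
a budget $\rho>0$ and a number $a>0$. Assume that $V'\ne0$ wherever $V=a$, and
that $V(u)<a$ for some $u>0$. Define
\[
p=\inf\big\{V'(u)^2+u^{-2}:\ u>0,\ V(u)<a\big\}.
\]
For a scale $M$, draw the histogram $Z_+$ of Section~\ref{sec:lower} with
$\pi(z)\propto e^{-V(z/M)/\alpha}$. Let $k=2\rho\alpha^2M^2$, the number of
counts of size $M$ that the clairvoyant could afford. We let $\alpha\to0$, with
$d$ and $M$ varying so that
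\[
\alpha\log(d/k)\to a,\qquad\alpha\log d=O(1),\qquad k\ge\log^2d .
\]
The condition $V(u)<a$ then says that far more than $k$ counts lie near $uM$.

\begin{theorem}\label{thm:profile}
On this histogram, every $\alpha$-accurate, $\delta$-approximate $\rho$-zCDP
count release with $\delta=o(1/d)$ has $\E|S|\le(1+o(1))k/p$. Conversely, for
every $\gamma>0$ and every small enough fixed $\eta$, the Sweep Mechanism has
$|S|\ge(1-\gamma)k/p$ with probability tending to one.
\end{theorem}

\begin{proof}
In this proof, constants may depend on fixed quantities other than $\eta$. Since
$\alpha M\to\infty$, the normalizing constant of $\pi$ lies between
$\Omega(\alpha M)$ and $O(M)$. Thus, uniformly in $z$,
\begin{equation}\label{eq:pmf}
\Pr[Z_i=z]=M^{-1}\exp\big(-(V(z/M)+o(1))/\alpha\big).
\end{equation}

\emph{Lower bound.} Take $\lambda(y)=V'(y/M)/(\alpha M)$ and $c=C/(\alpha M)$,
where $C=\max\{\sup|V'|,\sqrt p\}$. As $V''$ is bounded with bounded support,
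$|\lambda(y)-\lambda(z)|=O(\eta^2+1/M)c$ for the pairs in Lemma~\ref{lem:cost}.
So for each small $\eta$, that lemma eventually applies.

For $\zeta>0$, let $p_\zeta$ be the minimum of $V'(u)^2+u^{-2}$ over $u>0$ with
$V(u)\le a+\zeta$. Compactness and our assumption on $a$ give $p_\zeta\uparrow p$
as $\zeta\downarrow0$. By \eqref{eq:pmf} and the linear growth of $V$, the
expected number of $i$ with $V(Z_i/M)>a+\zeta$ is $o(k)$. Every other $i$ has
$\lambda(Z_i)^2+c^2s(Z_i)^2\ge p_\zeta/(\alpha M)^2$. Multiplying the inequality
of Lemma~\ref{lem:cost} by $(\alpha M)^2$ gives
\[
(p_\zeta-O(\eta))\,\E|S|\le k+o(k).
\]
The first statement follows, since $\eta$ and $\zeta$ are arbitrarily small.

\emph{Upper bound.} Fix $u>0$ with $V(u)<a$, and a number $C>0$ with
$C^2>V'(u)^2+u^{-2}$. We can choose these so that $C^2$ is arbitrarily close to
$p$. Put $\lambda^*=\sqrt{C^2-u^{-2}}>|V'(u)|$. Fix $\zeta\in(0,u)$ such that
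$V<a$ and $V'<\lambda^*-\zeta$ on $[u-\zeta,v]$, where $v=u+\zeta$.

Let $c$ be the first level with $\alpha Mc\ge C$. Since $\alpha Mc_0\to0$, we
have $\alpha Mc\le(1+\eta)C$. Consider its stage
$j=\lfloor\lambda^*/(\alpha Mh)\rfloor$, which lies in $[1,J-1]$ for small
$\eta$. Since $\alpha\Gamma\to0$, the rescaled parameters of this stage satisfy
\[
\bar\lambda:=\alpha M\lambda_j=\lambda^*+O(\eta^2),\qquad
\bar h:=\alpha Mh=\Theta(\eta^2),\qquad
\bar w:=w_j/M=u+O(\eta).
\]
For small $\eta$ we then have $|\bar w-u|\le\zeta/4$, and
$\bar\lambda-\bar h>V'$ on $[u-\zeta,v]$.

We claim that $b(Z_+,U)\to-\infty$ in probability at this stage, uniformly over
all $U$ that omit at most $k/p$ indices. By \eqref{eq:pmf}, the number of counts
in $[vM,(v+\alpha)M]$ is binomial with mean $de^{-(V(v)+o(1))/\alpha}$, which
exceeds $k$ by a factor exponential in $1/\alpha$. So with probability tending
to one, for all such $U$, the denominator in $b$ is at least
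\[
N=d\exp\big((\bar\lambda v-V(v)-o(1))/\alpha\big).
\]
We split the numerator into three parts.
\begin{itemize}
\item Counts of size at least $vM$ have
$e^{h(w_j-x_i)}\le e^{-\bar h\zeta/(2\alpha)}$. They contribute a vanishing
fraction of the denominator.
\item For counts in $[(u-\zeta)M,vM)$, we use $g(z)\le\lambda_jz$ and the fact
that $(\bar\lambda-\bar h)y-V(y)$ increases on $[u-\zeta,v]$. By
\eqref{eq:pmf}, their expected contribution, summed over all of $[d]$, is at
most $Ne^{-(\bar h\zeta/2-o(1))/\alpha}$. By Markov's inequality it is $o(N)$ in
probability.
\item Each smaller count lies at least $\zeta M/2$ below the bend, and
contributes at most $\exp\big((O(1)-C\zeta/(2\eta))/\alpha\big)$. For small
$\eta$, these terms add up to $o(N)$.
\end{itemize}
This proves the claim.

By Lemma~\ref{lem:progress}, with probability tending to one, either more than
$k/p$ counts are released or the mechanism never passes level $c$. In the second
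case, Lemma~\ref{lem:account} gives
\[
|S|\ge(1-O(\eta))\frac{2\rho}{c^2}-O_\eta(\log d)
\ge(1-O(\eta))\frac k{C^2}-o(k).\qedhere
\]
\end{proof}

\begin{remark}
Take the Gaussian shape $V(u)=au^2$ on $[-2,2]$, with $a>1/2$. The $k$-th largest
count is close to $M$. Counts of that size have rescaled cost $1+4a^2$, whereas
the minimum is $p=4a$, attained at $u=(2a)^{-1/2}<1$. So the optimal mechanism
releases about $k/(4a)$ counts, and the cheapest ones to release are smaller
than the top $k$ by a constant factor.
\end{remark}

\section{Conclusion}

We have determined, to first order, how many counts can be released with a given
relative error under a zCDP budget, both in the worst case and for each smooth
profile. The optimal mechanism uses an ordinary privacy filter and no noise
reduction. In this limit, what matters is how the budget is divided between
selection and noise, and the right selection parameter is the local slope of the
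log-histogram.

Several questions remain. Our results are asymptotic and the lower order terms of
our mechanism are large, so noise reduction may well help at practical sizes. We
allowed a user to move counts in both directions. When all counts move in the
same direction, we expect correlated noise \cite{Lebeda} to give the same
results with $4\rho$ in place of $\rho$, but we have not proved this. Finally,
our lower bounds concern mechanisms that see only the histogram, as in the count
releases of \cite{RSWR,PCR}. We do not know the exact answer for mechanisms that
can also inspect the contribution of each user.

\end{document}
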